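# Minimal Approximate Representation of Bounded Convex Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a system of linear inequalities determine a bounded, full-dimensional set $S\subset R^n$. We ask how many of the given constraints must be kept if $S$ is allowed to grow, in every direction, by $\delta$ times its width. The main theorem states that, for $2\sqrt n\le\delta\le n$, this number has exact order $n^2/\delta$ in the worst case. In the same range, at most $10n$ constraints are individually indispensable. Thus the agreement between irredundancy and minimality, which holds for exact representations, fails by a factor that can be of order $\sqrt n$. The main tool is a theorem of optimal order on the total violation of the omitted constraints.

**Key Words.** Minimal representation, redundancy, linear inequalities, sparsification, quantitative Helly theorems.

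## 1. Introduction

A system of linear constraints can be examined one constraint at a time or as a whole. Telgen (Ref. 1) showed that the two views lead to the same notion of minimality: a feasible system has as few constraints as possible exactly when none of them is redundant or an implicit equality. He detects these two defects by the signs of two numbers attached to each inequality. Here we ask what becomes of his theorem when the *ratio* of these numbers is used to measure how nearly redundant a constraint is.

We consider a system
$$Bx\le b,\qquad B\in R^{m\times n},\quad b\in R^m, \tag{1}$$
with slacks $u_k(x)=b_k-B_kx$ and solution set $S$. For $J\subset\{1,\dots,m\}$, put
$$S(J)=\{x\in R^n\mid u_k(x)\ge0,\ \forall k\in J\},$$
and let $S_k$ be the set obtained by omitting only constraint $k$.

*Throughout, $S$ is nonempty and bounded, and (1) contains no implicit equalities.* In particular, $S$ is full-dimensional. Any feasible system with a bounded solution set takes this form once its explicit and implicit equalities have been used to eliminate variables.

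The two numbers are
$$\hat u_k=\inf\{u_k(x)\mid x\in S_k\},\qquad \tilde u_k=\max\{u_k(x)\mid x\in S\}.$$
Constraint $k$ is redundant if and only if $\hat u_k\ge0$, and our assumptions give $0<\tilde u_k<\infty$.

In Section 2, we show that $\hat u_k\ge-\delta\tilde u_k$ holds exactly when omitting constraint $k$ enlarges $S$ by at most $\delta$ times its width in every direction. For $n\ge4$ and $\delta\ge2\sqrt n$, all but $10n$ constraints pass this test. One might therefore expect that keeping $O(n)$ constraints is enough.

In Section 3, we prove that $O(n/\epsilon)$ constraints hold the weighted total violation of all the others below $\epsilon$, if the weighted total slack is at most 1 on $S$.

In Section 4, we derive the main theorem. For $2\sqrt n\le\delta\le n$, the number of constraints that must be kept is of order $n^2/\delta$ in the worst case. At $\delta=2\sqrt n$, this is $n^{3/2}$.

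Section 5 compares the results with existing theory. The sparsification theorem of Reis and Rothvoss (Ref. 2), on whose method we build, leads to the bound $O(n^3/\delta^2)$.

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $C,c$ denote positive absolute constants.

## 2. Approximate Redundancy

The width of $S$ with respect to a linear function $\ell$ is
$$w(\ell)=\max_S\ell-\min_S\ell .$$
This is the support function of $S-S$. Let $\delta\ge0$.

**Definition 2.1.** A set $J$ of constraints of (1) is a *$\delta$-representation* of $S$ if
$$S(J)\subset S+\delta(S-S).$$
Equivalently, every linear function $\ell$ satisfies $\ell\le\max_S\ell+\delta w(\ell)$ on $S(J)$.

**Definition 2.2.** Constraint $k$ is *$\delta$-redundant* if $\hat u_k\ge-\delta\tilde u_k$.

Both notions are invariant under affine changes of variables and under scaling of the constraints. For $\delta=0$, they reduce to exact representation and redundancy.

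**Lemma 2.1.** Constraint $k$ is $\delta$-redundant if and only if the other constraints form a $\delta$-representation.

**Proof.** *If Part.* On $S+\delta(S-S)$, we have $u_k\ge-\delta w(B_k)\ge-\delta\tilde u_k$.

*Only If Part.* Let $x\in S_k$, and take $x'\in S$ with $u_k(x')=\tilde u_k$. Then $x''=(x+\delta x')/(1+\delta)$ lies in $S$, and $x=x''+\delta(x''-x')$. □

Hence a constraint that is not $\delta$-redundant belongs to every $\delta$-representation.

We shall repeatedly use the following consequence of linear programming duality and Carathéodory's theorem. If an affine function $f$ has minimum 0 on $S$, then
$$f=\sum_k\alpha_ku_k,\qquad \alpha\ge0,\quad\text{with at most } n+1 \text{ nonzero }\alpha_k. \tag{2}$$

**Theorem 2.1.** If $n\ge4$ and $\delta\ge2\sqrt n$, then at most $10n$ constraints of (1) are not $\delta$-redundant.

**Proof.** Let $I$ be the set of these constraints, and suppose that $N=|I|\ge1$. Scale them so that $\tilde u_k=1$. For $k\in I$, choose $x^k\in S_k$ with $u_k(x^k)=-\delta$.

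For $j\in I$, applying (2) to $1-u_j$ gives
$$\sum_{i=1}^m\Lambda_{ij}u_i\equiv1,\qquad \Lambda_{ij}\ge0,\quad\Lambda_{jj}\ge1 .$$
For $i\in I$, put $\Lambda_i=(\Lambda_{ij})_{j\in I}$, so that $|\Lambda_i|\ge1$. Evaluate the identities at $x^k$, and discard the nonnegative terms with $i\notin I$. This gives, componentwise,
$$\sum_{i\in I,\ i\ne k}\frac{u_i(x^k)}{\delta}\,\Lambda_i\le\Lambda_k+\frac1\delta\mathbf 1 .$$
The vectors on the left are nonnegative, so their inner products are nonnegative. Therefore
$$\sum_{i\in I,\ i\ne k}\frac{u_i(x^k)^2}{\delta^2}|\Lambda_i|^2\le\Big(|\Lambda_k|+\frac{\sqrt N}{\delta}\Big)^2 .$$

Consider the matrix
$$H_{ki}=-\frac{u_i(x^k)\,|\Lambda_i|}{\delta\,|\Lambda_k|},\qquad k,i\in I .$$
It has unit diagonal and rank at most $n+1$. The sum of squares in each row is at most
$$1+(1+\sqrt N/\delta)^2\le3+2N/\delta^2\le 3+N/(2n).$$
The standard inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\sum H_{ki}^2$ (compare Ref. 3) now yields
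$$N\le(n+1)\big(3+N/(2n)\big).$$
Thus $N\le6n(n+1)/(n-1)\le10n$. □

A restriction of the form $\delta\ge c\sqrt n$ is necessary. This follows from a familiar construction with graphs of polynomials (Ref. 4).

**Example 2.1.** Let $n=q^2$, with $q$ prime, and let $1\le t<q$ be an integer. Use nonnegative variables indexed by the points of the plane over the field with $q$ elements. For each polynomial of degree at most $t$, require the variables on its graph to have sum at most 1.

These $q^{t+1}$ constraints have $\tilde u_k=1$. Two graphs share at most $t$ points. So the point that equals $1/t$ on one graph and 0 elsewhere violates only the constraint of that graph, by the amount $q/t-1$. For $\delta<\sqrt n/t-1$, every $\delta$-representation therefore has at least $n^{(t+1)/2}$ constraints.

## 3. Total Violation

We now omit many constraints at once. Two published results are needed.

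**(A)** (Milman and Pajor, Ref. 5.) If a convex body $K\subset R^N$ has barycenter $\bar v$, then
$$\operatorname{vol}\big((K-\bar v)\cap(\bar v-K)\big)\ge2^{-N}\operatorname{vol}K .$$

**(B)** (Reis and Rothvoss, Ref. 2, Theorem 7, based on Ref. 6.) There is an absolute constant $s\ge1$ with the following property. If a convex body $K=-K\subset[-1,1]^N$ has volume at least $e^{-2N}$, then some $v\in sK\cap[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$.

The plan follows Ref. 2: find a large convex set of admissible changes of weights, symmetrize it, and apply (B). The new point is to separate a relative error, which is harmless here, from a much smaller additive error. The latter is an affine function $p$, which we control by an exponential weight.

Put $d=n+1$. Let $g_1,\dots,g_N$ be nonzero affine functions on $R^n$, and let $E$ be their linear span, so that $\dim E\le d$. Below, $y$ ranges over the linear functionals on $E$. For $v\in R^N$, define
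$$h_v(y)=\sum_iv_i\langle g_i,y\rangle^+,\qquad P(v)=\{p\in E\mid\langle p,y\rangle\le h_v(y),\ \forall y\}.$$
The set $P(v)$ is compact and convex, and may be empty. It increases with $v$, and $P(\theta v)=\theta P(v)$ for $\theta>0$. Moreover, $P(\mathbf 1)$ is the zonotope
$$Z=\sum_i[0,g_i].$$
If $e_i$ is the $i$th unit vector and $\theta\ge0$, the definition gives
$$p\in P(v-\theta e_i)\iff p\in P(v)\ \text{ and }\ p+\theta g_i\in P(v). \tag{3}$$
Finally, for $z\in R^N$ and $p\in E$, define the symmetric convex set
$$K(z,p)=\{v\in[-1,1]^N\mid\ |h_v(y)|\le h_z(y)-\langle p,y\rangle,\ \forall y\}.$$

In the next three lemmas, we assume that
$$N\ge64d,\qquad (d/N)^{1/4}\le\gamma\le1. \tag{4}$$

**Lemma 3.1.** Suppose that a point $x^0$ satisfies $0\le g_i(x^0)\le1/N$ for all $i$. Then there are $z\in[0,2]^N$ and $p\in2Z$ with
$$\sum_iz_i\le2\gamma N,\qquad p(x^0)\le\frac{2d}{\gamma N},\qquad\operatorname{vol}K(z,p)\ge e^{-N}.$$

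**Proof.** Put
$$\omega(p)=\exp\big(-\gamma Np(x^0)\big),\qquad F(v)=\int_{P(v)}\omega(p)\,dp .$$

*Step 1.* Let $W$ have independent, symmetrically distributed coordinates in $[-1,1]$. We claim that
$$\mathbb E\,F\big(v+\tfrac\gamma2\mathbf 1+W\big)\ge F(v),\qquad\forall v\in R^N. \tag{5}$$

It suffices to change one coordinate at a time. Fix the other coordinates, let $v_i$ range over a compact interval, and consider a line in $E$ parallel to $g_i$. By (3), its intersection with $P(v)$ is either always empty or has the form
$$\{p_0+\theta g_i\mid0\le\theta\le v_i-\theta_0\},$$
with $p_0$ and $\theta_0$ independent of $v_i$.

Put $a=\gamma Ng_i(x^0)\in[0,\gamma]$. If $a>0$, the integral of $\omega$ over this segment is a positive constant times
$$\big(1-e^{-a(v_i-\theta_0)}\big)^+ .$$
We have
$$\mathbb E\,e^{-a(\gamma/2+W_i)}\le e^{-a\gamma/2}\cosh a\le e^{-a\gamma/2+a^2/2}\le1 .$$
By convexity of the positive part, adding $\gamma/2+W_i$ to $v_i$ does not decrease the integral in expectation. If $a=0$, the integral is proportional to $(v_i-\theta_0)^+$, and the same conclusion holds. Integration over all parallel lines proves (5).

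*Step 2.* Let $U$ be uniform on $[-1,1]^N$, and put
$$X=\gamma\mathbf 1+U,\qquad q(p)=\operatorname{Prob}\{p\in P(X)\},\qquad\Phi=\mathbb E\,F(X)=\int q\,\omega .$$
The function $q$ vanishes outside $2Z$, and $\omega\le1$ on $2Z$.

Let $\tau=d/(\gamma N)$. By (4), we have $\tau\le\gamma/2$. Also, $\omega\ge e^{-d}$ on $\tau Z$. Hence (5) gives
$$\Phi\ge F(\tfrac\gamma2\mathbf 1)\ge(\tau/e)^d\operatorname{vol}Z. \tag{6}$$

Next, let $W$ consist of independent random signs, independent of $U$. Then $U+W$ is distributed as $2U$, so $X+\gamma\mathbf 1+W$ is distributed as $2X$. By (5) and monotonicity, $\mathbb E\,F(2X)\ge\Phi$. Since $P(2X)=2P(X)$, a change of variables yields
$$\int q\,\omega^2\ge2^{-d}\Phi .$$
The region $\omega<e^{-2d}$ contributes at most $e^{-2d}\Phi$ to this integral. Therefore
$$\int_{\{\omega\ge e^{-2d}\}}q\ \ge\ (2^{-d}-e^{-2d})\Phi\ \ge\ 4^{-d}\Phi .$$
By (6) and $\operatorname{vol}(2Z)\le2^d\operatorname{vol}Z$, some $p\in2Z$ satisfies
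$$p(x^0)\le\frac{2d}{\gamma N},\qquad q(p)\ge\Big(\frac{\tau}{8e}\Big)^d .$$
Fix this $p$. Since $\log(8e\rho)\le\sqrt\rho$ for $\rho\ge64$, assumption (4) gives
$$\log\frac1{q(p)}\le d\log\frac{8eN}{d}\le\sqrt{dN}\le\gamma^2N. \tag{7}$$

*Step 3.* The convex body
$$K=\{v\in[-1,1]^N\mid p\in P(\gamma\mathbf 1+v)\}$$
has volume $2^Nq(p)$. Let $\bar v$ be its barycenter. Jensen's inequality and the bound $\mathbb E\,e^{\theta U_i}\le e^{\theta^2/6}$ give
$$e^{3|\bar v|^2}\le\mathbb E\big[e^{3\langle\bar v,U\rangle}\mid U\in K\big]\le e^{3|\bar v|^2/2}/q(p).$$
By (7), $|\bar v|^2\le\gamma^2N$. Thus the numbers $z_i=\gamma+|\bar v_i|$ lie in $[0,2]$ and have sum at most $2\gamma N$.

If both $\bar v+v$ and $\bar v-v$ lie in $K$, then $v\in[-1,1]^N$ and $p\in P(z+v)\cap P(z-v)$. This means that $v\in K(z,p)$. By (A) and (7),
$$\operatorname{vol}K(z,p)\ge q(p)\ge e^{-N}. \qquad\square$$

The next lemma replaces the single point $x^0$ by all of $S$.

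**Lemma 3.2.** Suppose that $g_i\ge0$ and $\sum_ig_i\le1$ on $S$. Then there are $z\in[0,2]^N$ and $p\in2Z$ such that
$$\sum_iz_i\le2\gamma N,\qquad\operatorname{vol}K(z,p)\ge e^{-2N}, \tag{8}$$
and such that, everywhere on $S$,
$$\sum_iz_ig_i\le4\gamma,\qquad0\le p\le\frac{4d}{\gamma N}. \tag{9}$$

**Proof.** Let $G$ be the set of pairs $(z,p)\in[0,2]^N\times2Z$ satisfying (8). The condition $v\in K(z,p)$ is closed and convex in $(v,z,p)$. Hence $G$ is compact, and it is convex by the Brunn–Minkowski inequality. On $G\times S$, consider
$$f(z,p;x)=\frac1{2\gamma}\sum_iz_ig_i(x)+\frac{\gamma N}{2d}\,p(x).$$
Both terms are nonnegative. The function is affine in $(z,p)$ and affine in $x$.

Fix $x\in S$, and put $r_i=1/\max\{1,Ng_i(x)\}$. Then
$$r_ig_i(x)\le1/N,\qquad\prod_ir_i\ge\exp\Big(-N\sum_ig_i(x)\Big)\ge e^{-N}.$$
Apply Lemma 3.1 to the functions $r_ig_i$ and the point $x$. It gives a pair $(z',p)$ and an associated set $K'$ of volume at least $e^{-N}$. Here $p\in2\sum_i[0,r_ig_i]\subset2Z$.

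Put $z_i=r_iz_i'$. For the original functions $g_i$, we have
$$K(z,p)\supset\operatorname{diag}(r)\,K' .$$
Thus $(z,p)\in G$. Furthermore, $\sum_iz_ig_i(x)\le\sum_iz_i'/N\le2\gamma$, and so $f(z,p;x)\le2$.

We have shown that $\max_S\min_Gf\le2$. By the minimax theorem, a single pair in $G$ satisfies $f\le2$ on all of $S$. This implies (9). □

**Lemma 3.3.** Under the assumptions of Lemma 3.2, there are weights $\mu_i\ge0$, at most $7N/8$ of them nonzero, and an affine function $p$ such that
$$\sum_i\mu_ig_i^-\ge(1-16s\gamma)\sum_ig_i^--sp\qquad\text{on }R^n, \tag{10}$$
$$\sum_i\mu_ig_i\le1+8s\gamma,\qquad0\le p\le\frac{4d}{\gamma N}\qquad\text{on }S. \tag{11}$$

**Proof.** Take $(z,p)$ from Lemma 3.2, and apply (B) to $K(z,p)$. After changing the sign of $v$ if necessary, we have $v\in sK(z,p)\cap[-1,1]^N$ with at least $N/4$ coordinates equal to $-1$. Define
$$\mu_i=\begin{cases}1+v_i,&z_i\le16\gamma,\\ 1+v_i+sz_i,&z_i>16\gamma.\end{cases}$$
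By (8), the second case occurs at most $N/8$ times. So at least $N/8$ weights vanish.

For $x\in R^n$, use the functional $\langle g,y\rangle=-g(x)$ in the definition of $K(z,p)$. It gives
$$\sum_iv_ig_i^-(x)\ge-s\sum_iz_ig_i^-(x)-sp(x),$$
which implies (10).

For $x\in S$, the functional $\langle g,y\rangle=g(x)$ gives
$$\sum_iv_ig_i(x)\le s\sum_iz_ig_i(x)\le4s\gamma .$$
Together with (9), this implies (11). □

Repeating this reduction gives the result of the section.

**Theorem 3.1.** Let $\lambda\ge0$ satisfy $\sum_k\lambda_ku_k\le1$ on $S$, and let $0<\epsilon\le1$. Then there is a set $J$ of at most $Cn/\epsilon$ constraints such that
$$\sum_{k=1}^m\lambda_ku_k^-(x)\le\epsilon,\qquad\forall x\in S(J).$$

**Proof.** Put
$$\kappa=1/(1000s),\qquad M=\lceil d/(\kappa^4\epsilon)\rceil .$$
Starting with $\lambda^0=\lambda$ and $\sigma_0=1$, we construct weights $\lambda^t\ge0$ and numbers $\sigma_t$ with $\sum_k\lambda_k^tu_k\le\sigma_t$ on $S$. Let $N_t$ be the number of nonzero weights at step $t$.

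As long as $N_t>M$, apply Lemma 3.3 to the nonzero functions $\lambda_k^tu_k/\sigma_t$, with
$$\gamma_t=\kappa(M/N_t)^{1/4}.$$
Condition (4) holds by the choice of $M$. Denote the resulting affine function by $p_t$, and put
$$\lambda_k^{t+1}=\mu_k\lambda_k^t,\qquad\sigma_{t+1}=(1+8s\gamma_t)\sigma_t .$$
Weights that are zero remain zero.

Since $N_{t+1}\le7N_t/8$, the process stops at some step $T$, with $N_T\le M$. Summing geometric series, we obtain
$$\sum_{t<T}\gamma_t\le31\kappa,\qquad\sum_{t<T}\frac1{\gamma_tN_t}\le\frac{11}{\kappa M}. \tag{12}$$
Consequently, for all $t\le T$,
$$\sigma_t\le2,\qquad\pi_t:=\prod_{j<t}(1-16s\gamma_j)\ge\tfrac12 .$$

Write $V_t=\sum_k\lambda_k^tu_k^-$. By (10),
$$V_{t+1}/\pi_{t+1}\ge V_t/\pi_t-s\sigma_tp_t/\pi_{t+1}.$$
Therefore, on all of $R^n$,
$$V_0\le V_T/\pi_T+p^*,\qquad\text{where } p^*=\sum_{t<T}s\sigma_tp_t/\pi_{t+1}.$$
The function $p^*$ is affine. By (11) and (12),
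$$\max_Sp^*\le\frac{176\,sd}{\kappa M}\le\epsilon .$$
Applying (2) to $\max_Sp^*-p^*$, we find at most $n+1$ constraints that imply $p^*\le\epsilon$.

Let $J$ consist of these constraints and the support of $\lambda^T$. Then $|J|\le M+n+1$. On $S(J)$, we have $V_T=0$ and $p^*\le\epsilon$, so $V_0\le\epsilon$. □

## 4. Minimal Approximate Representation

**Definition 4.1.** A $\delta$-representation is *minimal* if no $\delta$-representation taken from the same system has fewer constraints. By $R(n,\delta)$, we denote the supremum of the size of a minimal $\delta$-representation, over all systems (1) in $n$ variables that satisfy the assumptions of Section 1.

Two lemmas precede the main theorem. The first is a known property of volumetric spanners (Ref. 7), and we include its short proof.

**Lemma 4.1.** There are linear functions $\ell_1,\dots,\ell_{2n}$, with $w(\ell_j)\le1$, such that every linear function $\ell$ with $w(\ell)\le1$ can be written as
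$$\ell=\sum_ja_j\ell_j,\qquad\sum_ja_j^2\le1 .$$

**Proof.** Identify linear functions with vectors. The set $\{w\le1\}$ is a convex body. Choose the $\ell_j$ in it so as to maximize the determinant of $D=\sum_j\ell_j\ell_j^T$.

The numbers $\tau_j=\ell_j^TD^{-1}\ell_j$ have sum $n$, so some $\tau_j$ is at most $1/2$. Replacing this $\ell_j$ by $\ell$ multiplies the determinant by
$$(1-\tau_j)(1+\ell^TD^{-1}\ell)+(\ell_j^TD^{-1}\ell)^2 .$$
This factor is at most 1, so $\ell^TD^{-1}\ell\le1$. The coefficients $a_i=\ell_i^TD^{-1}\ell$ represent $\ell$, and $\sum_ia_i^2=\ell^TD^{-1}\ell$. □

**Lemma 4.2.** Let $n\ge2$ and $r=\lfloor n/2\rfloor$. In the variables $\xi\in R^{n-r}$ and $\eta\in R^r$, consider the system
$$0\le\xi_j\le\eta_i,\quad\forall i,j,\qquad\sum_i\eta_i\le r. \tag{13}$$
For every $\delta\ge0$, each $\delta$-representation taken from (13) has at least $\lfloor n^2/4\rfloor/(1+\delta)$ constraints.

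**Proof.** The solution set is bounded, and all constraints are strict at $\xi=\frac14\mathbf 1$, $\eta=\frac12\mathbf 1$. On $S$, each $\xi_j$ ranges over $[0,1]$. So a $\delta$-representation $J$ must imply $\xi_j\le1+\delta$.

Fix $j$, and let $t_j$ be the number of indices $i$ for which $\xi_j\le\eta_i$ belongs to $J$. Then $t_j\ge1$, since otherwise $\xi_j$ is unbounded. Give the value $r/t_j$ to $\xi_j$ and to these $t_j$ variables $\eta_i$, and give the value 0 to all other variables. This point lies in $S(J)$. Hence $t_j\ge r/(1+\delta)$, and summation over $j$ completes the proof. □

The same points show that Theorem 3.1 has optimal order for $1/n\le\epsilon\le1$. Give each constraint $\xi_j\le\eta_i$ the weight $1/(r(n-r))$, so that the total slack is at most 1 on $S$. The point above has total violation $(r-t_j)/(t_j(n-r))$. Keeping this at most $\epsilon$ for all $j$ requires at least $\lfloor n^2/4\rfloor/(1+\epsilon n)$ constraints.

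**Theorem 4.1. Approximate Representation Theorem.** For $2\sqrt n\le\delta\le n$,
$$\frac{\lfloor n^2/4\rfloor}{1+\delta}\le R(n,\delta)\le\frac{Cn^2}{\delta}.$$
Moreover, every system (1) has a set $J$ of at most $Cn^2/\delta$ constraints with
$$S(J)\subset x^0+\delta(S-S),\qquad\forall x^0\in S. \tag{14}$$

**Proof.** *Lower Bound.* This is Lemma 4.2.

*Upper Bound.* Take $\ell_1,\dots,\ell_{2n}$ from Lemma 4.1, and write $\ell_j(S)=[\alpha_j,\beta_j]$. By (2), there are nonnegative coefficients with
$$\ell_j-\alpha_j=\sum_k\lambda_{jk}'u_k,\qquad\beta_j-\ell_j=\sum_k\lambda_{jk}''u_k .$$
Put
$$\lambda_k=\frac1{2n}\sum_j(\lambda_{jk}'+\lambda_{jk}'').$$
Then $\sum_k\lambda_ku_k=\sum_jw(\ell_j)/(2n)\le1$. Theorem 3.1, with $\epsilon=\delta/(8n)$, gives a set $J$ of $O(n^2/\delta)$ constraints.

Let $x\in S(J)$, and let $\Delta_j$ be the distance from $\ell_j(x)$ to $[\alpha_j,\beta_j]$. Then
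$$\Delta_j\le\sum_k(\lambda_{jk}'+\lambda_{jk}'')u_k^-(x),$$
and hence
$$\sum_j\Delta_j\le2n\epsilon=\delta/4 .$$
For $x^0\in S$ and $w(\ell)\le1$, Lemma 4.1 now gives
$$|\ell(x-x^0)|\le\sum_j|a_j|(1+\Delta_j)\le\sqrt{2n}+\delta/4\le\delta .$$
Since $w$ is the support function of $S-S$, this proves (14). □

The range of the theorem is the right one up to constant factors. For $\delta>n$, monotonicity gives $R(n,\delta)=O(n)$, and boundedness alone requires $n+1$ constraints. At $\delta=\sqrt n/4$, Example 2.1 with $t=3$ gives $R(n,\delta)\ge n^2$ for infinitely many $n$.

In Ref. 1, removing a redundant constraint never obstructs the way to a minimal representation. For approximate representations it can. Add the redundant bounds $\xi_j\le1$ to (13). Then the constraints
$$0\le\xi_j\le1,\quad\forall j,\qquad\xi_1\le\eta_i,\quad\forall i,\qquad\sum_i\eta_i\le r$$
form a 1-representation of size at most $2n$. Indeed, each of their solutions can be written as
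$$(\xi,\eta)=(0,\eta)+\big[(\xi,\mathbf 1)-(0,\mathbf 1)\big],$$
and the three points on the right lie in $S$. Once the redundant bounds are removed, Lemma 4.2 shows that a 1-representation needs at least $\lfloor n^2/4\rfloor/2$ constraints.

Definition 2.1 tests all directions. If only the constraints of (1) are tested, the upper bound of Theorem 4.1 remains valid, since $w(B_k)\le\tilde u_k$. The lower bound survives up to a logarithm.

**Theorem 4.2.** For all sufficiently large $n$ and $1\le\delta\le n$, there is a system (1) with the following property. If
$$u_k(x)\ge-\delta\tilde u_k,\qquad\forall x\in S(J),\ \forall k, \tag{15}$$
then $|J|\ge cn^2/(\delta\log(2n/\delta))$.

**Proof.** Put
$$r=\lfloor n/2\rfloor,\qquad h=\lceil8\log(2n/\delta)\rceil,\qquad L=\lfloor(n-r)/(h+1)\rfloor .$$
Let $\Sigma=-\Sigma\subset\{-1,1\}^h$ be maximal subject to $\langle\sigma,\sigma'\rangle\le h/2$ for distinct members. By maximality, every sign vector has inner product greater than $h/2$ with some member. Hoeffding's inequality therefore gives
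$$|\Sigma|\ge e^{h/8}\ge2n/\delta .$$

Use variables $\eta\in R^r$ and $L$ blocks $(\xi_j,\zeta_j)\in R\times R^h$. Impose
$$\langle\sigma,\zeta_j\rangle\le\xi_j\le\eta_i,\quad\forall\sigma\in\Sigma,\ \forall i,j,\qquad\sum_i\eta_i\le r .$$
Add further variables to reach dimension $n$, and restrict every variable to $[-3n,3n]$. All constraints are strict when $\xi_j=\frac14$, $\eta_i=\frac12$, and the other variables vanish. On $S$, we have $|\langle\sigma,\zeta_j\rangle|\le\xi_j\le1$. So the constraints $\langle\sigma,\zeta_j\rangle\le\xi_j$ have $\tilde u_k\le2$.

Suppose that $J$ contains fewer than $r/(3\delta)$ of the displayed constraints of block $j$. Then it omits $\langle\sigma,\zeta_j\rangle\le\xi_j$ for some $\sigma$. Set
$$\xi_j=3\delta,\qquad\zeta_j=6\delta\sigma/h .$$
Set $\eta_i=3\delta$ whenever $\xi_j\le\eta_i$ belongs to $J$, and set all remaining variables to 0. This point lies in $S(J)$, and the omitted constraint has slack $-3\delta$, contradicting (15). Hence $|J|\ge Lr/(3\delta)$, which is the assertion. □

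We do not know whether the logarithm in Theorem 4.2 can be removed.

## 5. Relation with Existing Theory

**Exact representation.** For $\delta=0$, Telgen's theorem shows that a minimal representation can be selected from the given constraints. Forming new constraints brings no gain.

For $\delta=2\sqrt n$, the situation is different. The $4n$ inequalities $\alpha_j\le\ell_j\le\beta_j$ always define a set between $S$ and $S+\sqrt{2n}\,(S-S)$. If $S$ is centrally symmetric, the proof of Lemma 4.1 can be carried out among the normalized facet normals, and these inequalities then belong to (1). Linear-size approximation within a factor $O(\sqrt n)$ is well known in the symmetric case (Refs. 8 and 9). Theorem 4.1 shows that, without symmetry, having to select from the given constraints raises the worst-case order from $n$ to $n^{3/2}$.

**Sparsification.** The closest earlier work is Ref. 2. Its main theorem states that a sum of absolute values of linear functions on $R^n$ can be approximated, within a factor $1\pm\epsilon$, by a reweighted sum of $O(n/\epsilon^2)$ of its terms. When $\sum_k\lambda_ku_k$ is constant, this and (2) give the conclusion of Theorem 3.1 with $O(n/\epsilon^2)$ constraints. The argument of Section 4 would then give
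$$R(n,\delta)=O(n^3/\delta^2).$$
This has the correct order only when $\delta$ is proportional to $n$. At $\delta=2\sqrt n$, it is no better than deriving the $4n$ inequalities above one by one.

Several ideas in Section 3 are adapted from Ref. 2. These are the coordinatewise convexity of the volume of a Minkowski difference, its combination with homogeneity, symmetrization combined with a separation argument that shrinks heavy coordinates, and the repeated use of (B). What permits $1/\epsilon$ in place of $1/\epsilon^2$ is the exponential weight in Lemma 3.1, together with the separate treatment of the two errors in (10). Our proof is an existence proof, and we do not claim a polynomial-time algorithm.

**Quantitative Helly theorems.** Bárány, Katchalski, and Pach (Ref. 10) asked how well the size of an intersection of convex sets is determined by a few of the sets. For the Euclidean diameter, known factors include $2n^2$ with $2n$ sets (Ref. 11), $O(n^{3/2})$ with $O(n)$ sets (Ref. 12), and $\sqrt n$ with $2n^2$ sets (Ref. 13). Theorem 4.1 gives one selection that serves all norms at once.

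**Corollary 5.1.** Let a convex body $K\subset R^n$ be the intersection of a family of closed convex sets, and let $2\sqrt n\le\delta\le n$. Then at most $Cn^2/\delta$ of the sets have an intersection whose diameter, in every norm, is at most $4\delta$ times that of $K$. The order $n^2/\delta$ is optimal already for the maximum norm.

**Proof.** Place the origin in the interior of $K$. Each boundary point of $2K$ lies outside some closed half-space that contains a member of the family. By compactness, finitely many such half-spaces define a polytope $S$ with $K\subset S\subset2K$. Apply (14), and replace each selected half-space by a member that it contains.

For optimality, use $\xi$ and $\eta/r$ as coordinates in (13). Then $S$ has diameter 1 in the maximum norm and contains the origin. The proof of Lemma 4.2 shows that at least $\lfloor n^2/4\rfloor/(4\delta)$ half-spaces are needed. □

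No optimality is claimed for the Euclidean norm.
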